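# How Many Policy Perturbations Does Inference under Performativity Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence regions for retrained predictors depend on the Jacobian of the retraining map, which carries estimation error from one deployment to the next. Gao et al. (2026) estimate it by deploying $d$ perturbed policies, one per parameter. Yet retraining already moves the policy. We determine exactly how many perturbations remain necessary for the Jacobian at the performative stable point. If the map has $s$ derivatives, the answer is the largest codimension $k$ of an $s$-smooth manifold that passes through the stable point and contains the tail of the population trajectory. With $T\asymp\log n$ rounds of $n$ observations, $k$ perturbations give a rate polynomial in $n$. Fewer cannot beat $T^{-1/2}$, however they are chosen. Generically, $k$ counts the eigenvalues with $|\lambda|<|\lambda_{\max}|^s$. When there are none, retraining alone attains the optimal rate $n^{-(1-\kappa/s)/2}$ in logarithmically many rounds, where $\kappa=\log|\lambda_{\min}|/\log|\lambda_{\max}|$. As an application, we obtain asymptotically exact confidence regions for the stable point in a fraction $1/s$ of the rounds that retraining needs to reach the noise level. They use no score model and no contraction constant.

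## 1. Introduction

A deployed predictor can change the population on which it is next trained (Perdomo et al., 2020). Sampling error then persists across rounds. Gao et al. (2026) quantify this for repeated risk minimization (RRM) and repeated gradient descent (RGD). For an update map $F$, their covariance recursion has the form
$$V_{t+1}=\nabla F(\theta_t)V_t\nabla F(\theta_t)^\top+\Sigma_t .$$
Its limit is governed by the *feedback Jacobian* $J=\nabla F(\theta_{\rm PS})$ at the stable point. To estimate such Jacobians, they deploy $d$ additional policies per round and fit a model for the distributional score.

Each additional policy is an experiment on the population, and an outside auditor may be unable to run any. This leads to our question: *which of these experiments does retraining perform by itself, and how many are left for the analyst?*

Consider $F(a,b)=(\lambda a,\mu b)$ with $0<\mu<\lambda<1$. A typical trajectory spans the plane, so without noise it identifies $F$ among linear maps. However, it lies on a curve $b=ca^\kappa$, where $\kappa=\log\mu/\log\lambda$. If $\kappa>s$, this curve has $s$ derivatives at the origin. We can then change $J$ by adding to $F$ an $s$-smooth function that vanishes on the whole trajectory. If $\kappa<s$ is not an integer, the singularity of the curve rules this out. We show that the same mechanism determines statistical rates for nonlinear retraining maps.

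**Our contributions.**

1. **The number of necessary perturbations.** We define an integer $k\le d-1$ from the geometry of the trajectory and compute it for generic instances. Over logarithmically many rounds, $k$ perturbations are necessary and sufficient for a polynomial rate. The lower bound holds around each instance and allows adaptive perturbations with unlimited data. It also applies to the limiting covariance.

2. **Optimal rates.** An estimator based on two ridge regressions adapts to the unknown spectrum. Its rate matches our lower bound up to constants when $k=0$ and no perturbations are made, and in a further range of cases with perturbations.

3. **Direct inference for the stable point.** Gao et al. leave direct inference for $\theta_{\rm PS}$ open. We give a Wald region that is valid once the *$s$th power* of the iteration bias is $o(n^{-1/2})$. Without perturbations, this power cannot be increased.

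### 1.1 Related Work

**Inference under performativity.** Li et al. (2025) and Gao et al. (2026) prove fixed-round limit theorems and estimate covariances by perturbation. Zhang et al. (2026) study efficiency and several players. Cutler et al. (2024) treat averaged stochastic approximation. To our knowledge, no lower bound on the number of perturbations was previously known.

**Identification from trajectories.** Izzo et al. (2021) use differences of past iterates to estimate a parametric response. Cheng et al. (2023) identify feedback from independent rollouts with exogenous shocks. Hardt (2026) recovers feedback strength and the stable point from three noiseless iterates of an affine model. Stanhope et al. (2014) show that one noiseless trajectory identifies a linear system exactly when it lies in no proper subspace. Our results give a nonparametric counterpart of that criterion, with noise and rates.

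**Linearization and extrapolation.** We use the polynomial lifting of Carleman (1932) and a Whitney-type interpolation. The ratio $\kappa$ is the spectral spread of smooth linearization theory (Sternberg, 1957; Kvalheim and Revzen, 2021), from which we also take the eigenfunction construction in Proposition 3.1(b). Our first estimation step is a version of the transformation of Shanks (1955), regularized as in Scieur et al. (2017). Their analysis treats nonlinearity as a second-order error, whereas ours cancels all orders below $s$. The device of commuting a fitted filter with an ideal one comes from adaptive denoising (Juditsky and Nemirovski, 2009). Using Gaussian priors against adaptive linear queries is standard in information-based complexity (Traub et al., 1988).

## 2. Background and Setup

### 2.1 Retraining and Policy Perturbation

Deploying $\theta\in\mathbb R^d$ induces a distribution $\mathcal D(\theta)$. For a loss $\ell$, put
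$$M(\vartheta,\theta)=\mathbb E_{Z\sim\mathcal D(\vartheta)}\nabla\ell(Z;\theta).$$
For RRM the update is $F=G$, where $M(\theta,G(\theta))=0$. For RGD it is $F(\theta)=\theta-\alpha M(\theta,\theta)$. All our results cover both.

Let $\widehat F(\theta)$ be the same update computed from $n$ fresh observations from $\mathcal D(\theta)$. Starting from $\widehat\theta_0=\theta_0$, the two trajectories are
$$\theta_{t+1}=F(\theta_t),\qquad \widehat\theta_{t+1}=\widehat F(\widehat\theta_t).$$
The analyst sees the batches of rounds $0,\dots,T-1$. A *perturbation* is one further batch, drawn at a parameter of the analyst's choice. It does not affect the trajectory.

### 2.2 Assumptions and Notation

Fix an integer $s\ge2$. A function is *$s$-smooth* if it is $C^{s-1}$ and its derivatives of order $s-1$ are Lipschitz. Let $\|f\|_s$ be the largest essential supremum of its partial derivatives of orders $0,\dots,s$.

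**Assumption 2.1.** For constants $\gamma>0$, $L<\infty$ and $q\in(0,1)$, the following hold for all arguments.

(a) (Loss) $\gamma I\preceq\nabla^2\ell(z;\theta)\preceq LI$, the Hessian is $L$-Lipschitz in $\theta$, and $\mathbb E_{\mathcal D(\vartheta)}|\nabla\ell(Z;\theta)-M(\vartheta,\theta)|^4\le L^4$.

(b) (Bounded score) The distributions have positive densities $\pi(z;\theta)$ with respect to a common measure, and $\log\pi(z;\cdot)$ is $L$-Lipschitz.

(c) (Smoothness) $M$ is $s$-smooth, with derivatives of orders $1,\dots,s$ bounded by $L$.

(d) (Contraction) $F$ is $q$-Lipschitz, and its fixed point satisfies $|\theta_0-\theta_{\rm PS}|\le L$.

Call this class of instances $\mathcal C(L,q)$. On it, $F$ is $s$-smooth with uniformly bounded derivatives; for RRM this follows from the implicit function theorem. The ridge-logistic models in the experiments of Gao et al. satisfy the assumption for every $s$, with $L$ depending on $s$.

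Write $x_t=\theta_t-\theta_{\rm PS}$.

**Assumption 2.2.** The rate $\rho=\limsup_t|x_t|^{1/t}$ is positive, and no eigenvalue of $J$ has modulus exactly $\rho^s$.

This excludes superlinear convergence and one boundary case. It allows singular $J$, Jordan blocks and resonances between eigenvalues.

**Notation.** Let $\Sigma$ be the asymptotic covariance of $\sqrt n(\widehat F(\theta_{\rm PS})-\theta_{\rm PS})$. The limit $V$ of the covariance recursion solves
$$V=JVJ^\top+\Sigma .$$
Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree at most $s-1$, with the Euclidean norm $\|p\|$ on coefficients. Put $N=\dim\mathcal P$ and $\sigma=n^{-1/2}$. Throughout, $2N<T\le n$, and $T$ may vary with $n$. Constants may depend on the instance unless stated otherwise, but never on $n$ or $T$.

## 3. Estimation of the Feedback Jacobian

### 3.1 Directions Explored by Retraining

Define
$$W=\{\nabla f(\theta_{\rm PS}):\ f:\mathbb R^d\to\mathbb R,\ \|f\|_s<\infty,\ f(\theta_t)=0\text{ for all }t\ge0\},$$
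and set $k=\dim W$ and $E=W^\perp$. By the implicit function theorem, $k$ is the codimension described in the abstract.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

*(a) Under Assumption 2.2, $E$ is a nonzero invariant subspace of $J$. Every eigenvalue of the restriction $J_E$ has modulus greater than $\rho^s$.*

*(b) Let $J$ have spectral radius $\rho_1>0$ and no eigenvalue of modulus $\rho_1^s$. Suppose each eigenvalue of modulus greater than $\rho_1^s$ is simple and is not a product of two or more eigenvalues, repetitions allowed. Then, for almost every $\theta_0$ near $\theta_{\rm PS}$, we have $\rho=\rho_1$ and*
$$k=\#\{\text{eigenvalues of }J\text{ with modulus below }\rho_1^s\},$$
*counted with multiplicity. If $\det\nabla F\neq0$ almost everywhere, this holds for almost every $\theta_0\in\mathbb R^d$.*

A Taylor approximation of $F$ becomes as accurate as the data when $|x_t|^s\le\sigma$. Accordingly, put
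$$\tau=T\wedge\min\{t:|x_t|^s\le\sigma\},\qquad \epsilon=|x_\tau|^s .$$
Set $r_m=1$ for $m<k$, and let $r_k\ge\dots\ge r_{d-1}$ be the singular values of $\epsilon J_E^{-\tau}$. The number $r_m$ will describe the error left after $m$ perturbations.

Lemma A.2 and Proposition 3.1(a) give
$$\epsilon\asymp|x_T|^s+n^{-1/2},\qquad r_k\lesssim\epsilon^{c}\ \text{ for some }c>0. \tag{1}$$
If $J$ is diagonalizable over $\mathbb C$, list the eigenvalues of $J_E$ as $|\mu_k|\le\dots\le|\mu_{d-1}|$. Then $|x_t|\asymp\rho^t$ and $r_m\asymp\epsilon|\mu_m|^{-\tau}$, so
$$r_m\asymp\bigl(\rho^{sT}+n^{-1/2}\bigr)^{1-\kappa_m/s},\qquad \kappa_m=\frac{\log|\mu_m|}{\log\rho},\qquad m\ge k. \tag{2}$$

### 3.2 The Estimator

The estimator needs only $n$ and $s$ as inputs. Define
$$\widehat\tau=(T-2N)\wedge\min\{t\ge1:|\widehat\theta_t-\widehat\theta_{t-1}|^s\le\sigma\},\qquad z_j=\widehat\theta_{\widehat\tau+j},\qquad \widehat\epsilon=\sigma+|z_1-z_0|^s .$$
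Sums over $i$ and $j$ run from $0$ to $N-1$.

*Step 1: locate the stable point.* Let $\widehat w$ minimize
$$|w|^2+\widehat\epsilon^{-2}\sum_i\Bigl|\sum_jw_j(z_{i+j+1}-z_{i+j})\Bigr|^2\quad\text{subject to}\quad\sum_jw_j=1,$$
and set $\widetilde\theta=\sum_j\widehat w_jz_j$.

*Step 2: regress each iterate on its predecessor.* Let $\widehat P\in\mathcal P^d$ minimize
$$\|P\|^2+\widehat\epsilon^{-2}\sum_j|z_{j+1}-\widetilde\theta-P(z_j-\widetilde\theta)|^2,$$
and set $\widehat J_0=\nabla\widehat P(0)$. The associated quadratic form on $\mathcal P$ is
$$Q(p)=\|p\|^2+\widehat\epsilon^{-2}\sum_jp(z_j-\widetilde\theta)^2 .$$
Let $\widehat\Omega$ be the block of the matrix $Q^{-1}$ indexed by the linear monomials. Write its eigenvalues as $\widehat r_0^{\,2}\ge\dots\ge\widehat r_{d-1}^{\,2}$, with orthonormal eigenvectors $u_0,\dots,u_{d-1}$.

*Step 3: perturb the $m$ least explored directions.* Define $\widehat J_m$ by
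$$\widehat J_mu_l=\frac{\widehat F(\widetilde\theta+\sqrt{\widehat\epsilon}\,u_l)-\widetilde\theta}{\sqrt{\widehat\epsilon}}\quad(l<m),\qquad \widehat J_mu_l=\widehat J_0u_l\quad(l\ge m).$$

**Theorem 3.2 (Upper bound).** *Let $0\le m<d$.*

*(a) For each $\delta>0$ there is a constant $C$, uniform over $\mathcal C(L,q)$, such that with probability at least $1-\delta$,*
$$|\widetilde\theta-\theta_{\rm PS}|\le C\widehat\epsilon,\qquad \|\widehat J_m-J\|\le C\bigl(\widehat r_m+\mathbf 1_{m>0}\sqrt{\widehat\epsilon}\bigr).$$

*(b) Under Assumptions 2.1 and 2.2, $\widehat\epsilon=O_P(\epsilon)$ and $\widehat r_m=O_P(r_m)$.*

Thus the data reveal which directions need perturbing. After convergence, sampling noise also explores every direction, at the classical autoregression rate.

**Proposition 3.3.** *Suppose Assumptions 2.1 and 2.2 hold, $\Sigma\succ0$, and $|x_{\lfloor T/2\rfloor}|\le\sigma$. Least squares regression of $\widehat\theta_{t+1}$ on $(1,\widehat\theta_t)$ over $T/2\le t<T$ estimates $J$ with error $O_P(T^{-1/2})$.*

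### 3.3 Lower Bounds

A procedure may use all raw observations and may choose its perturbations adaptively and at random.

**Theorem 3.4 (Lower bound).** *Fix an instance satisfying Assumptions 2.1 and 2.2, with $\nabla G(\theta_{\rm PS})\ne0$. Fix $L'>L$, $q'\in(q,1)$ and $\delta\in(0,1)$. For each $m$ there is $c>0$ such that the following hold for all large $n$.*

*(a) Let $m<d$. There is a family $\mathcal H\subset\mathcal C(L',q')$ containing the instance such that every procedure with $m$ perturbations, of any batch size, satisfies*
$$\sup_{\mathcal H}\ \mathbb P\bigl\{\|\widehat J-J\|\ge c\,(r_m\wedge T^{-1/2})\bigr\}\ge1-\delta .$$
*Here $r_m$ is computed at the fixed instance. All members of $\mathcal H$ share $\ell$, $\theta_0$, $\theta_{\rm PS}$ and $\mathcal D(\theta_{\rm PS})$. If the fixed instance has nonsingular $J$ and $\Sigma$, the same bound holds for estimating $V$.*

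*(b) The rates that Theorem 3.2 and Proposition 3.3 give at the fixed instance hold uniformly over $\mathcal H$.*

*(c) Let $m$ be arbitrary and let the perturbation batches have size $n$. There is a second instance in $\mathcal C(L',q')$ such that every estimator of $J$, at one of the two, has error at least $c\,(n^{-(s-1)/(2s)}\wedge T^{-1/2})$ with probability at least $1/3$.*

In the next statement, rates are minimax rates in probability over $\mathcal H$.

**Corollary 3.5.** *Under the conditions of Theorem 3.4, let $m<d$ and $\Sigma\succ0$.*

*(a) If $T\asymp\log n$, a rate polynomial in $n$ is attainable with $m$ perturbations if and only if $m\ge k$.*

*(b) The optimal rate is $r_m\wedge T^{-1/2}$ in each of these cases:*

- *$m=k=0$;*
- *$m\ge k$ and $r_m\gtrsim\sqrt\epsilon$, which in (2) holds when $\kappa_m\ge s/2$;*
- *$m<k$ and $|x_{\lfloor T/2\rfloor}|\le\sigma$.*

**Comparison with Gao et al. (2026).** At the best perturbation scale, their Theorems 3.4 and 4.2 give error $O_P(n^{-1/8})$. They use $d$ perturbations and a correctly specified score model. Their target is the Jacobian at a fixed round, and their smoothness assumptions differ from ours. For the limiting Jacobian with $k=0$, (2) gives a faster rate with no perturbations whenever $\kappa_0<3s/4$ and $\rho^{sT}\lesssim\sigma$. The saving requires $T$ to grow. For bounded $T$ every $r_m$ is of constant order, so fewer than $d$ perturbations cannot give consistency.

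## 4. Confidence Regions for the Performative Stable Point

We apply the weights of Step 1 to the final iterates:
$$\overline\theta=\sum_j\widehat w_j\widehat\theta_{T-N+1+j}.$$
Let $\widehat\Sigma$ be a consistent estimator of $\Sigma$, such as the usual single-batch covariance estimator from the last round. Let $\widehat V$ solve $\widehat V=\widehat J_m\widehat V\widehat J_m^\top+\widehat\Sigma$. For $l\ge0$ put $\widehat C_l=\widehat J_m^{\,l}\widehat V$ and $\widehat C_{-l}=\widehat C_l^\top$, and define
$$\widehat\Gamma=\sum_{i,j}\widehat w_i\widehat w_j\widehat C_{i-j}.$$

**Theorem 4.1 (Direct inference).** *Suppose Assumptions 2.1 and 2.2 hold, $\Sigma\succ0$, $k\le m<d$, and $\sqrt n\,|x_T|^s\to0$. Then*
$$n(\overline\theta-\theta_{\rm PS})^\top\widehat\Gamma^{-1}(\overline\theta-\theta_{\rm PS})\xrightarrow{d}\chi_d^2 .$$

The resulting ellipsoid has diameter $O_P(n^{-1/2})$. The bias enlargement of Gao et al. is negligible only if $\sqrt n\,|x_T|\to0$, which takes about $\log n/(2\log(1/\rho))$ rounds. Theorem 4.1 divides this number by $s$. No analysis of the retraining batches alone can gain a larger factor.

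**Proposition 4.2.** *Under the conditions of Theorem 3.4, there is a second instance in $\mathcal C(L',q')$ with the following property. Every estimator of $\theta_{\rm PS}$ that uses no perturbations has, at one of the two instances, error at least $c|x_T|^s$ with probability at least $1/3$.*

## 5. Examples

In this section, $T$ is a sufficiently large multiple of $\log n$, and the conditions of Corollary 3.5 hold.

**One parameter.** If $d=1$, as in the synthetic lending study of Gao et al., then $k=0$ and $\kappa_0=1$. Retraining alone gives the rate $n^{-(s-1)/(2s)}$. By Theorem 3.4(c), no fixed number of additional batches of size $n$ improves it.

**Four parameters.** Let $s=6$, and let $J$ have eigenvalues $0.6$, $0.4$, $0.2$ and $0.01$. Only the last is below $0.6^6$, so generically $k=1$. Without perturbations the optimal rate is $(\log n)^{-1/2}$. With one, $\kappa_1\approx3.15$ and the optimal rate is approximately $n^{-0.237}$.

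**Gradient descent.** For RGD, $J=I-\alpha\nabla S(\theta_{\rm PS})$, where $S(\theta)=M(\theta,\theta)$. If $\nabla S(\theta_{\rm PS})$ has eigenvalues $0<a_1<\dots<a_d$, then
$$\frac{\log(1-\alpha a_d)}{\log(1-\alpha a_1)}\to\frac{a_d}{a_1}\qquad(\alpha\to0).$$
For small steps and generic instances, perturbations are therefore unnecessary when this condition number is below $s$. They are necessary when it exceeds $s$.

**Resonance.** Let $s\ge3$ and $0<\lambda<1$. Suppose $F(a,b)=(\lambda a,\lambda^2b+ca^2)$ near the stable point, and start there with $a_0\ne0$. Then
$$a_t=\lambda^ta_0,\qquad b_t=\lambda^{2t}(b_0+cta_0^2/\lambda^2).$$
If $c=0$, the trajectory lies on a parabola and $k=1$. If $c\neq0$, an identity $g_1a_t+g_2b_t=O(\lambda^{2t})$ forces $g_1=g_2=0$, so $k=0$. Here the nonlinear term removes the need for a perturbation.

## 6. Conclusion

Retraining measures the feedback Jacobian along the tangent space of the smallest smooth manifold containing its trajectory. Each remaining direction costs one perturbation. We have not determined the exact exponent when $m\ge\max(k,1)$ and $\kappa_m<s/2$; the rate then lies between our two bounds. Our constants depend on $d$ and $s$ and may be large, and we do not claim that $\overline\theta$ is efficient.

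## Appendix A. Theoretical Details

The estimators are translation equivariant, so we take $\theta_{\rm PS}=0$.

### A.1 Preparation Lemmas

**Lemma A.1.** *Let $y_{t+1}=By_t+\xi_t$ in finite dimension, with $|\xi_t|\lesssim\eta_t:=(1+t)^b\beta^t$, $b\ge0$ and $\beta>0$. If all eigenvalues of $B$ have modulus below $\beta$, then $y_t=O(\eta_t)$. If all have modulus above $\beta$, then $y_t=B^ty+O(\eta_t)$ for some $y$.*

*Proof.* In the first case, use $y_t=B^ty_0+\sum_{u<t}B^{t-1-u}\xi_u$. In the second, put $y=y_0+\sum_{u\ge0}B^{-u-1}\xi_u$, so that $y_t-B^ty=-\sum_{u\ge t}B^{t-1-u}\xi_u$. The spectral gap makes each sum $O(\eta_t)$. ∎

**Lemma A.2.** *If $\rho>0$, then $|x_t|\asymp(1+t)^b\rho^t$ for an integer $b\ge0$. If $J$ is diagonalizable, then $b=0$.*

*Proof.* Choose $\beta\in(\rho^2,\rho)$ that is not the modulus of an eigenvalue of $J$. We have $|x_{t+1}-Jx_t|\lesssim|x_t|^2\lesssim\beta^t$. Lemma A.1, applied on the two spectral subspaces, gives $x_t=J^ty+O(\beta^t)$. Here $y$ lies in the subspace of moduli above $\beta$, and $y\neq0$ because $\rho>\beta$. The Jordan form gives the claim for large $t$. No $x_t$ is zero, so it holds for all $t$. ∎

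**The lifted dynamics.** For $p\in\mathcal P$, let $Kp$ be the Taylor polynomial of $p\circ F$ at $0$ of degree $s-1$. Write $\mathrm dp=\nabla p(0)$. For bounded $x$ and $l\le2N$, uniformly over $\mathcal C(L,q)$,
$$p(F^l(x))=(K^lp)(x)+O(\|p\||x|^s),\qquad \mathrm dKp=J^\top\mathrm dp. \tag{3}$$
The operator $K$ fixes constants and preserves $\mathcal P_0=\{p:p(0)=0\}$. It is block triangular by degree, with diagonal blocks $p\mapsto p\circ J$. Its eigenvalues on $\mathcal P_0$ are therefore the products of between $1$ and $s-1$ eigenvalues of $J$. All have modulus at most $q$.

For the rest of this subsection, impose Assumption 2.2. Decompose
$$\mathcal P_0=\mathcal P_>\oplus\mathcal P_=\oplus\mathcal P_<$$
into the spectral subspaces of $K$ with moduli above, equal to and below $\rho^s$. By (3) and Assumption 2.2, $\mathrm d\mathcal P_==0$.

Apply Lemma A.1 to the functionals $p\mapsto p(x_t)$, using (3) and Lemma A.2. This gives a linear functional $a$ on $\mathcal P_>$ such that
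$$p(x_t)=\begin{cases}a(K^tp)+O(\|p\||x_t|^s),&p\in\mathcal P_>,\\ O(\|p\||x_t|^s),&p\in\mathcal P_<.\end{cases} \tag{4}$$
Define
$$\mathcal U=\{p\in\mathcal P_>:a(K^tp)=0\text{ for all }t\ge0\},\qquad W'=\mathrm d(\mathcal U\oplus\mathcal P_<).$$
Let $\Pi$ be the orthogonal projection onto $E'=(W')^\perp$.

**Lemma A.3.** *For all $p\in\mathcal P$ and $t\ge0$,*
$$|\Pi(J^\top)^t\mathrm dp|\le C\Bigl(\max_{0\le j<N}|p(x_{t+j})|+\|p\||x_t|^s\Bigr).$$

*Proof.* Call the bracket $\eta$. By (3), $|(K^jp)(x_t)|\le C\eta$ for $j<N$.

Let $p_>$ be the component of $p$ in $\mathcal P_>$. The projection $p\mapsto p_>$ is a polynomial in $K$. By Cayley–Hamilton, each $K^jp_>$ with $j<N$ is a fixed linear combination of $p,\dots,K^{N-1}p$. Hence $|(K^jp_>)(x_t)|\le C\eta$, and (4) gives
$$|a(K^jK^tp_>)|\le C\eta,\qquad j<N.$$
Again by Cayley–Hamilton, the functionals $a\circ K^j$, $j<N$, have common kernel $\mathcal U$. The map $\Pi\mathrm d$ vanishes on $\mathcal U$, so it factors through them on $\mathcal P_>$. Thus $|\Pi\mathrm dK^tp_>|\le C\eta$. Finally, $\Pi\mathrm d$ vanishes on constants, $\mathcal P_=$ and $\mathcal P_<$, so $\Pi\mathrm dK^tp_>=\Pi(J^\top)^t\mathrm dp$. ∎

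Fix a smooth even function $\psi$ with $\psi(0)=1$, supported in the ball of radius $(1-q)/2$.

**Lemma A.4.** *Let $\mathcal I$ be a set of rounds. Suppose $p\in\mathcal P_0$ satisfies $\|p\|\le A$ and $|p(x_t)|\le A|x_t|^s$ for $t\in\mathcal I$. There is a function $f$, depending linearly on $p$, with*
$$\|f\|_s\le CA,\qquad f(0)=0,\qquad \nabla f(0)=\mathrm dp,\qquad f(x_t)=p(x_t)\mathbf 1_{t\notin\mathcal I}.$$

*Proof.* Take a smooth compactly supported $\chi$ equal to $1$ on $\{|x|\le L\}$, and set
$$f(x)=\chi(x)p(x)-\sum_{t\in\mathcal I}p(x_t)\,\psi\Bigl(\frac{x-x_t}{|x_t|}\Bigr).$$
The $t$th bump is supported where $(1+q)/2\le|x|/|x_t|\le(3-q)/2$. These shells avoid $0$. They are disjoint, since $|x_{t+1}|\le q|x_t|$ and $q(3-q)<1+q$.

Derivatives of the $t$th bump of order $l\le s$ are at most $CA|x_t|^{s-l}$. The partial sums therefore converge in $C^{s-1}$ and have $s$th derivatives bounded by $CA$. All four claims follow. ∎

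**Lemma A.5.** *Uniformly in $\theta$ and over $\mathcal C(L,q)$, the error $e=\widehat F(\theta)-F(\theta)$ satisfies $\|e\|_{L^4}\le C\sigma$. Moreover,*
$$e=\frac1n\sum_{l=1}^n\varphi_\theta(Z_l)+R,\qquad \|R\|_{L^2}\le C\sigma^2,$$
*where $\varphi_\theta$ has mean zero and bounded fourth moment. Its covariance is continuous in $\theta$ and equals $\Sigma$ at $0$.*

*Proof.* For RGD, take $\varphi_\theta=-\alpha(\nabla\ell(\cdot;\theta)-M(\theta,\theta))$ and $R=0$.

For RRM, let $\bar g$ and $\widehat H$ be the average gradient and Hessian at $G(\theta)$, and let $H=\mathbb E\widehat H$. Both $\bar g$ and $\widehat H-H$ are $O(\sigma)$ in $L^4$. Strong convexity gives $|e|\le|\bar g|/\gamma$. Expanding the first-order condition gives
$$e=-H^{-1}\bar g+O(\|\widehat H-H\||e|+|e|^2),$$
which proves the expansion. In both cases, continuity follows from the Lipschitz gradient and the density ratio bound in Assumption 2.1(b). ∎

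Write $e_t=\widehat\theta_{t+1}-F(\widehat\theta_t)$. Lemma A.5 and contraction give
$$\sup_t\|\widehat\theta_t-x_t\|_{L^4}\le C\sigma. \tag{5}$$

### A.2 Proof of Proposition 3.1

**Part (a).** By (3), $W'$ is invariant under $J^\top$. Hence $E'$ is invariant under $J$, and $\Pi J^\top=J_{E'}^\top\Pi$, where $J_{E'}^\top$ is the adjoint on $E'$. The map $\Pi\mathrm d:\mathcal P_>\to E'$ is onto and intertwines $K$ with $J_{E'}^\top$. So every eigenvalue of $J_{E'}$ has modulus above $\rho^s$.

We claim that $W=W'$. If $p\in\mathcal U\oplus\mathcal P_<$, then $p(x_t)=O(|x_t|^s)$ by (4). Lemma A.4, applied to all rounds, gives $\mathrm dp\in W$.

Conversely, let $\|f\|_s<\infty$ and $f(x_t)=0$ for all $t$. Its Taylor polynomial $p$ satisfies $p(x_t)=O(|x_t|^s)$. Lemma A.3 gives
$$|\Pi\mathrm dp|\le C\|J_{E'}^{-t}\||x_t|^s\to0,$$
so $\nabla f(0)\in W'$. Thus $E=E'$. Any limit point of $x_t/|x_t|$ is orthogonal to $W$, so $E\neq0$.

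**Part (b).** Work over $\mathbb C$. An eigenvalue $\lambda$ of $J$ with $|\lambda|>\rho_1^s$ is a simple eigenvalue of $K$. Let $p$ be its eigenpolynomial. Since $\mathrm d$ is onto and intertwines $K$ with $J^\top$, we have $\mathrm dp\ne0$.

The remainder $R=p\circ F-\lambda p$ satisfies $|R(x)|\lesssim|x|^s$ and $|\nabla R(x)|\lesssim|x|^{s-1}$ near $0$. Choose $\beta>\rho_1$ with $\beta^s<|\lambda|$. In a norm adapted to $J$, the map $F$ is a $\beta$-contraction near $0$, so $\|\nabla F^t\|\le C\beta^t$ there. Therefore
$$\phi=\lim_t\lambda^{-t}p\circ F^t=p+\sum_{t\ge0}\lambda^{-t-1}R\circ F^t$$
converges in $C^1$ near $0$, and $\nabla\phi(0)=\mathrm dp\neq0$. The zero set of $\phi$ is thus null near $0$.

Take $x_0$ outside these finitely many null sets. Then $|x_t|\gtrsim|p(x_t)|\gtrsim|\lambda|^t$ for large $t$ and each such $\lambda$. Since $\beta$ can be arbitrarily close to $\rho_1$, we get $\rho=\rho_1$. Also $a(p)=\phi(x_0)\neq0$.

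By simplicity, $\lambda$ is not an eigenvalue of $K$ on $\mathcal U\oplus\mathcal P_<$. It is therefore not an eigenvalue of $J^\top$ on $W$, and must be one of $J_E$. Together with part (a), this gives the count.

Finally, $\rho$ and $W$ depend only on the tail of the trajectory. If $\det\nabla F\ne0$ almost everywhere, preimages of null sets under $F$ are null, which gives the global statement. ∎

### A.3 Proof of Theorem 3.2

**Step 1: an ideal filter.** Define $w^*$ by
$$\sum_jw_j^*\zeta^j=\frac{\det(\zeta I-K|_{\mathcal P_0})}{\det(I-K|_{\mathcal P_0})}.$$
Then $\sum_jw_j^*=1$ and $\sum_j|w_j^*|\le(2/(1-q))^N$. Apply Cayley–Hamilton and (3) to the coordinate functions. For bounded $x$, this gives
$$\sum_jw_j^*F^j(x)=O(|x|^s). \tag{6}$$

**Step 2: the stable point.** Since $\widehat\tau$ is a stopping time, Lemma A.5 bounds the moments of $e_{\widehat\tau+l}$. By (5), $\mathbb E\max_{t\le T}|\widehat\theta_t-x_t|^4\le CT\sigma^4\le C$. So, with probability at least $1-\delta/2$,
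$$|z_0|\le C,\qquad |e_{\widehat\tau+l}|\le C\sigma\quad(0\le l<2N).$$
Work on this event. We have $|z_l-F^l(z_0)|\le C\sigma$ and $(1-q)|z_0|\le|z_1-z_0|+C\sigma$. Thus $|z_l|^s\le C\widehat\epsilon$ for $l\le 2N$, and $\widehat\epsilon\le C$. By (6),
$$\Bigl|\sum_jw_j^*z_{l+j}\Bigr|\le C\widehat\epsilon,\qquad 0\le l\le N.$$

The objective defining $\widehat w$ is therefore at most $C$ at $w^*$, and hence at $\widehat w$. So $|\widehat w|\le C$, and the vectors $y_i=\sum_j\widehat w_jz_{i+j}$ satisfy $|y_{i+1}-y_i|\le C\widehat\epsilon$. Commuting the two filters gives
$$\sum_iw_i^*y_i=\sum_j\widehat w_j\sum_iw_i^*z_{i+j}=O(\widehat\epsilon).$$
Because $\sum_iw_i^*=1$, it follows that
$$|y_i|\le C\widehat\epsilon,\qquad 0\le i<N. \tag{7}$$
In particular, $|\widetilde\theta|=|y_0|\le C\widehat\epsilon$.

**Step 3: the Jacobian.** Let $P^*\in\mathcal P^d$ be the Taylor polynomial at $0$ of $y\mapsto F(\widetilde\theta+y)-\widetilde\theta$. Its coefficients are bounded. Its residuals are $O(\sigma+|z_j-\widetilde\theta|^s)=O(\widehat\epsilon)$. So the ridge objective at $P^*$ is at most $C$.

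That value exceeds the nonnegative minimum by exactly $\sum_{l=1}^dQ(\widehat P_l-P_l^*)$, so this sum is at most $C$. By the definition of $\widehat\Omega$,
$$|\widehat\Omega^{1/2}v|=\max\{v^\top\mathrm dp:Q(p)\le1\}. \tag{8}$$
Hence $|(\widehat J_0-\nabla F(\widetilde\theta))v|\le C|\widehat\Omega^{1/2}v|$. Taking $p$ linear in (8) shows that $|\widehat\Omega^{1/2}v|\ge c\widehat\epsilon|v|$. Since $\|\nabla F(\widetilde\theta)-J\|\le C\widehat\epsilon$, we obtain
$$|(\widehat J_0-J)v|\le C|\widehat\Omega^{1/2}v|\qquad\text{for all }v.$$
This bounds the error on $u_l$, $l\ge m$, by $C\widehat r_m$.

For $l<m$, we have $F(\widetilde\theta+\sqrt{\widehat\epsilon}\,u_l)-\widetilde\theta=\sqrt{\widehat\epsilon}\,Ju_l+O(\widehat\epsilon)$. With probability at least $1-\delta/2$, all perturbation batches have noise at most $C\sigma\le C\widehat\epsilon$. The error on these directions is then at most $C\sqrt{\widehat\epsilon}$. This proves (a).

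**Step 4: the stopping time.** Let $h=\sigma^{1/s}$. Let $\tau'$ and $\widehat\tau'$ be the two hitting times without their caps, continuing the process beyond $T$ if necessary. We have
$$(1-q)|x_{t-1}|\le|x_t-x_{t-1}|\le2|x_{t-1}|,$$
and $|x_{t-1}|\ge q^{t-\tau'}h$ for $1\le t\le\tau'$.

Fix a sufficiently large constant $l_0$. By (5) and Markov's inequality, the probability of stopping at a given $t\le\tau'-l_0$ is at most $C(\sigma/h)q^{\tau'-t}$. At $t=\tau'+l_0$ the population step is at most $h/2$, so the probability of not having stopped is at most $C\sigma/h$. Summing these bounds and restoring the caps gives
$$\mathbb P(|\widehat\tau-\tau|\le l_0+2N)\to1. \tag{9}$$

**Step 5: the rate.** By (5) and (9), $\max_{l\le2N}|z_l-x_{\widehat\tau+l}|=O_P(\sigma)$. Lemma A.2 then gives $|x_{\widehat\tau}|^s=O_P(\epsilon)$ and $\widehat\epsilon=O_P(\epsilon)$.

If $Q(p)\le1$, then $\|p\|\le1$ and $|p(z_j-\widetilde\theta)|\le\widehat\epsilon$. Therefore $|p(x_{\widehat\tau+j})|=O_P(\epsilon)$ for $j<N$, uniformly over such $p$. Lemma A.3, (9) and the invertibility of $J_E$ give
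$$|(J_E^\top)^\tau\Pi\mathrm dp|=O_P(\epsilon).$$
By (8), uniformly over $v\in E$,
$$|\widehat\Omega^{1/2}v|\le O_P(1)\,|\epsilon J_E^{-\tau}v| .$$
For $m\ge k$, there is a $(d-m)$-dimensional subspace of $E$ on which $|\epsilon J_E^{-\tau}v|\le r_m|v|$. The Courant–Fischer theorem gives $\widehat r_m=O_P(r_m)$. For $m<k$, use $\widehat\Omega\preceq I$. ∎

### A.4 Proof of Proposition 3.3

Since $\rho>0$, the hypothesis forces $T\to\infty$. For $t\ge T/2$, the vectors $Y_t=\widehat\theta_t/\sigma$ are bounded in $L^4$. By Lemma A.5,
$$Y_{t+1}=JY_t+\xi_t+\Delta_t,\qquad \|\Delta_t\|_{L^2}\le C\sigma .$$
The $\xi_t$ are martingale differences with bounded conditional fourth moments. Their conditional covariances tend to $\Sigma$ in $L^1$, uniformly in $t$.

The sample cross-covariance of $Y_t$ with $\xi_t$ is therefore $O_P(T^{-1/2})$. With $\Delta_t$ it is $O_P(\sigma)$, and $\sigma\le T^{-1/2}$. Taking sample covariances in the recursion shows that the sample covariance $\widehat S$ of $Y_t$ satisfies $\widehat S=J\widehat SJ^\top+\Sigma+o_P(1)$. Hence $\widehat S^{-1}=O_P(1)$, and the least squares formula gives the claim. ∎

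### A.5 Proofs of the Lower Bounds

Write $\Psi(\vartheta,\theta)=G(\vartheta)$ for RRM and $\Psi(\vartheta,\theta)=\theta-\alpha M(\vartheta,\theta)$ for RGD. Since $\nabla G(0)=-(\partial_2M)^{-1}\partial_1M(0,0)\ne0$, there is a unit vector $v$ with $\nu:=\partial_1\Psi(0,0)v\ne0$. For a scalar function $f$, define
$$\mathcal D_f(\theta)=\mathcal D(\theta+f(\theta)v).$$
Its update map is $F_f(\theta)=\Psi(\theta+f(\theta)v,\theta)$.

By the chain rule, the constants in Assumption 2.1 increase by $O(\|f\|_s)$. So $\mathcal D_f\in\mathcal C(L',q')$ when $\|f\|_s$ is small. If $f(0)=0$, the stable point and its distribution are unchanged, and the Jacobian becomes
$$J+\nu\,\nabla f(0)^\top. \tag{10}$$
Let $\mathbb P_f$ be the law of all $T$ retraining batches under $\mathcal D_f$.

**Lemma A.6.** *For sufficiently small $\eta$, suppose that*
$$\|f\|_s\le\eta,\qquad \sum_{t<T}f(x_t)^2\le\eta^2\sigma^2,\qquad T|\nabla f(0)|^2\le\eta^2 .$$
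*Then $\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le C\eta^2$.*

*Proof.* Under $\mathbb P_f$, with $e_t$ now the noise of $F_f$,
$$|\widehat\theta_{t+1}-x_{t+1}|\le q'|\widehat\theta_t-x_t|+C|f(x_t)|+|e_t| .$$
Thus (5) still holds for $t\le T$, with the original $x_t$.

Hoeffding's lemma, applied to the bounded log-likelihood ratio, gives $\mathrm{KL}(\mathcal D(\theta)\|\mathcal D(\theta'))\le L^2|\theta-\theta'|^2/2$. The chain rule for divergences and Taylor's theorem give
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\frac{nL^2}2\sum_{t<T}\mathbb E_ff(\widehat\theta_t)^2\le Cn\sum_{t<T}\bigl(f(x_t)^2+\sigma^2|\nabla f(x_t)|^2+\eta^2\sigma^4\bigr).$$
Now use $|\nabla f(x_t)|\le|\nabla f(0)|+C\eta q^t$ and $T\le n$. ∎

**Lemma A.7.** *For $m<d$, there are a subspace $\mathcal S\subset\mathbb R^d$ of dimension $m+1$ and a linear map $g\mapsto f_g$ on $\mathcal S$ such that $f_g(0)=0$, $\nabla f_g(0)=g$, and*
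$$\|f_g\|_s+\sigma^{-1}\Bigl(\sum_{t<T}f_g(x_t)^2\Bigr)^{1/2}\le C|g|/r_m .$$

*Proof.* Using a basis of $W$, fix a linear map $g\mapsto f_g^0$ on $W$ such that $f^0_g$ vanishes on the trajectory, $\nabla f_g^0(0)=g$, and $\|f_g^0\|_s\le C|g|$. This settles the case $m<k$.

For $m\ge k$, let $\mathcal S$ be spanned by $W$ and the right singular vectors of $(J_E^\top)^\tau$ for its $m-k+1$ smallest singular values. For $g\in\mathcal S$, put
$$y=(J_E^\top)^\tau\Pi g,\qquad A=|g|/r_m .$$
Then $|y|\le\epsilon A$. Also $|g|\le CA$, since $r_m$ is bounded.

Fix a right inverse $\Lambda$ of $\Pi\mathrm d:\mathcal P_>\to E$, and let $p=K^{-\tau}\Lambda y\in\mathcal P_>$. We have $(J_E^\top)^\tau\Pi\mathrm dp=y$, so $g-\mathrm dp\in W$.

Choose $\beta>\rho^s$ below the modulus of every eigenvalue of $K$ on $\mathcal P_>$. Then $\|K^{-l}\|\le C\beta^{-l}$ on $\mathcal P_>$. Lemma A.2 gives $\epsilon\le C\beta^{\tau-t}|x_t|^s$ for $t\le\tau$. Consequently $\|p\|\le CA$, and (4) gives
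$$|p(x_t)|\le CA|x_t|^s\quad(t<\tau),\qquad |p(x_t)|\le CA\epsilon\,(q')^{t-\tau}\quad(t\ge\tau).$$

Apply Lemma A.4 to $p$ with $\mathcal I=\{0,\dots,\tau-1\}$, and add $f^0_{g-\mathrm dp}$ to obtain $f_g$. It has gradient $g$ at $0$ and norm at most $CA$. If $\tau=T$, the sum of squares is zero. Otherwise $\epsilon\le\sigma$, and the sum is at most $CA^2\sigma^2$. ∎

**Proof of Theorem 3.4(a).** Put $r=r_m\wedge T^{-1/2}$ and
$$\mathcal H=\{\mathcal D_{f_g}:g\in\mathcal S,\ |g|\le c_1r\}.$$
Choose $c_1$ small. By Lemmas A.6 and A.7 and Pinsker's inequality, every member lies in $\mathcal C(L',q')$ and satisfies
$$\mathrm{KL}(\mathbb P_{f_g}\|\mathbb P_0)\le1,\qquad \mathrm{TV}(\mathbb P_{f_g},\mathbb P_0)\le\delta/3. \tag{11}$$
Give $g$ the prior $\mathcal N(0,c_2^2r^2I)$ on $\mathcal S$, with $c_2$ so small that $\mathbb P(|g|>c_1r)\le\delta/3$.

Perturbations do not affect the trajectory, so we may postpone them until after round $T$. A batch of any size at $\theta$ can be simulated from the single number $f_g(\theta)$. We may therefore give the procedure this number instead. It is a linear functional of $g$.

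Now replace the retraining data by a draw from $\mathbb P_0$, independent of $g$. By (11), this changes any probability by at most $\delta/3$ when $|g|\le c_1r$. Condition on these data and on all randomization. The procedure then observes $m$ adaptively chosen linear functionals of an isotropic Gaussian vector in dimension $m+1$.

By successive conditioning, the component of $g$ in the common kernel of these functionals keeps its prior law. Choose a unit vector $u$ in that kernel, and condition also on the component of $g$ orthogonal to $u$. Then $\widehat J$ is fixed and $u^\top g\sim\mathcal N(0,c_2^2r^2)$.

By (10), the values of $u^\top g$ giving error below $cr$ lie in an interval of length $2cr/|\nu|$. For small $c$, its probability is at most $\delta/3$. In the original experiment, the joint probability that $|g|\le c_1r$ and the error is at least $cr$ is therefore at least $1-\delta$. This proves the bound for $J$.

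The covariance $V_g$ is a smooth function of $g$ near $0$, since $\Sigma$ is unchanged. Its derivative at $0$ in direction $g$ solves
$$\dot V-J\dot VJ^\top=\nu(JVg)^\top+(JVg)\nu^\top .$$
If $J$ and $\Sigma$ are nonsingular, the right side is nonzero for $g\ne0$. Hence $\|V_g-V_{g'}\|\ge c_3|g-g'|$ on a small ball, and the same interval argument applies. ∎

**Proof of Theorem 3.4(b).** For any event $B$ determined by the retraining data, (11) and the data processing inequality give
$$\mathbb P_{f_g}(B)\le\frac{1+\log2}{\log(1/\mathbb P_0(B))}.$$
Tightness of $\widehat\epsilon/\epsilon$ and $\widehat r_m/r_m$ thus holds uniformly over $\mathcal H$, and Theorem 3.2(a) is already uniform. Proposition 3.3 transfers in the same way, because the Jacobians in $\mathcal H$ differ by $O(T^{-1/2})$. ∎

**Proof of Theorem 3.4(c).** Let $h=\sigma^{1/s}$ and $r=h^{s-1}\wedge T^{-1/2}$. Take $f(x)=\eta r\,(v^\top x)\,\psi(x/h)$. Then $\|f\|_s\le C\eta$, $\sup|f|\le C\eta\sigma$ and $|\nabla f(0)|=\eta r$. Moreover,
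$$\sum_tf(x_t)^2\le C\eta^2r^2\sum_{t:\,|x_t|\le h}|x_t|^2\le C\eta^2\sigma^2 .$$
Lemma A.6 bounds the divergence of the retraining data by $C\eta^2$. Each perturbation adds at most $nL^2\sup f^2/2\le C\eta^2$. For small $\eta$, the total variation distance is at most $1/3$. The two Jacobians differ by $\eta r|\nu|$, so the two-point testing bound proves the claim. ∎

**Proof of Proposition 4.2.** Take $f(x)=\eta|x_T|^s\psi(x/|x_T|)$. It has $\|f\|_s\le C\eta$ and $\nabla f(0)=0$, and it vanishes at $x_0,\dots,x_T$. For small $\eta$, Lemma A.6 gives total variation distance at most $1/3$.

We have $F_f(0)=\nu f(0)+O(f(0)^2)$. By contraction, the new stable point has norm at least $|F_f(0)|/2\gtrsim\eta|x_T|^s$. The two-point bound applies again. ∎

**Proof of Corollary 3.5.** If $T\asymp\log n$, then $\epsilon$ is polynomially small in $n$. Part (a) follows from (1) and Theorems 3.2 and 3.4.

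For part (b), Theorem 3.2 gives the rate $r_m$ in the first two cases. If $|x_{\lfloor T/2\rfloor}|\le\sigma$, Proposition 3.3 gives $T^{-1/2}$, and we use the better estimator. Otherwise $\epsilon\lesssim q^{T/2}$, so (1) gives $r_m\lesssim T^{-1/2}$ for $m\ge k$. Theorem 3.4 supplies uniformity and the matching lower bound. ∎

### A.6 Proof of Theorem 4.1

The hypothesis and Lemma A.2 give $\epsilon\asymp\sigma$ and $T-\tau\to\infty$. By Theorem 3.2 and (1), $\widehat J_m$ is consistent, and so is $\widehat V$. Also $\widehat w=O_P(1)$. Put
$$t_1=T-N+1,\qquad B_t=\sum_j\widehat w_jx_{t+j},\qquad U_t=\sqrt n(\widehat\theta_t-x_t).$$
Then $\sqrt n\,\overline\theta=\sqrt n\,B_{t_1}+\sum_j\widehat w_jU_{t_1+j}$.

**Step 1: the bias.** By (5), (7) and (9), $B_{\widehat\tau+i}=O_P(\sigma)$ for $i<N$. By (6), uniformly over $t\ge\widehat\tau$,
$$\Bigl|\sum_iw_i^*B_{t+i}\Bigr|\le C|\widehat w||x_t|^s\le O_P(\sigma)\,q^{s(t-\widehat\tau)}.$$
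This is a linear recursion whose characteristic roots have modulus at most $q$. For any $q'\in(q,1)$, variation of constants gives $|B_t|\le O_P(\sigma)(q')^{t-\widehat\tau}$. Hence $\sqrt n\,B_{t_1}=o_P(1)$.

**Step 2: the noise.** Lemma A.5 and (5) give
$$U_{t+1}=JU_t+\xi_t+\Delta_t,\qquad \|\Delta_t\|_{L^2}\le C(|x_t|+\sigma),$$
where $\xi_t$ is the normalized sum of $\varphi_{\widehat\theta_t}$ over batch $t$.

Fix $l$ and unroll this recursion from round $t_1-l$. The initial term is $O(q^l)$ in $L^2$, and the finitely many $\Delta_t$ tend to zero. Apply Lyapunov's theorem conditionally, one round at a time. Given the history up to round $t_1-l$, the vectors $\xi_{t_1-l},\dots,\xi_{T-1}$ converge to independent $\mathcal N(0,\Sigma)$ vectors. By (9), that history determines $\widehat w$ with probability tending to one.

Let $l\to\infty$. Along any subsequence on which $\widehat w$ converges in law to some $w$,
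$$(\widehat w,U_{t_1},\dots,U_T)\xrightarrow{d}(w,Y_0,\dots,Y_{N-1}).$$
Here $Y$ is the stationary Gaussian autoregression with coefficient $J$ and innovation covariance $\Sigma$, and it is independent of $w$.

**Step 3: studentization.** Given $w$, the vector $\sum_jw_jY_j$ is centered Gaussian. Its covariance $\Gamma(w)$ is the formula for $\widehat\Gamma$ evaluated at $(w,J,V)$. It is nonsingular, because $\sum_jw_j=1$ and the last nonzero weight multiplies an independent innovation with covariance $\Sigma\succ0$.

By continuous mapping, the quadratic form converges to $\chi_d^2$ along the subsequence. Since $\widehat w$ is tight, the full sequence has the same limit. ∎
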